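# The Minimum-Cost Maximal Knapsack Packing Has No Compact Cost-Independent Linear Relaxation with a Finite Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ items with costs and weights and a capacity $C$, a cheapest maximal knapsack packing can be found by dynamic programming in $O(nC)$ time. The recursion yields an exact linear formulation with $O(nC)$ inequalities. We ask how much smaller a formulation can be if its integrality gap is only required to be finite. The formulation may use additional variables and real coefficients, and it may depend arbitrarily on the weights and the capacity, but not on the costs.

For polynomially bounded capacities, we prove that $C^{1-o(1)}$ inequalities are necessary in the worst case. Every smaller formulation gives a bound of at most zero for some 0/1 cost vector whose optimum is positive. For capacities up to $2^{n^\delta}$ we prove a worst-case lower bound of $C^\delta$, where $\delta>0$ is an absolute constant. No complexity assumption is used. The technique also gives stretched-exponential lower bounds for monotone linear programs computing a Boolean function in P.

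## 1. Introduction

In the classical *Knapsack Problem* (KP) we are given a set $I$ of $n$ items, positive integer weights $w_i$ and an integer capacity $C$. We call $(I,w,C)$ a *knapsack set*. A *packing* is a set of items of total weight at most $C$, and the KP asks for a packing of maximum profit. This article deals with the "lazy" counterpart of the KP.

**Definition 1** (Minimum-Cost Maximal Knapsack Packing (MCMKP))**.** *A packing is* maximal *if no further item fits. Given costs $p\in\mathbb R^I_{\ge0}$, the MCMKP asks for a maximal packing of minimum cost. This cost is denoted by $\mathrm{OPT}(p)$.*

Furini, Ljubić and Sinnl [14] solved the MCMKP by a dynamic program (DP) in $O(nC)$ time. They also compared the linear programming (LP) relaxations of two mixed integer programming (MIP) models of linear size, and found that the DP outperforms both models on most benchmark classes. This raises the question whether some better small model has a guaranteed relaxation quality. We study it for all of the following models at once.

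**Definition 2** (Formulation)**.** *A* formulation *for $(I,w,C)$ is a polyhedron $Q$ in variables $(x,y)$, $x\in\mathbb R^I$, whose projection onto $x$ contains the incidence vectors of all maximal packings. Its* size *is the number of inequalities in its description; equations are not counted. Let $\mathrm{LP}_Q(p)=\inf\{p^Tx:(x,y)\in Q\}$. The formulation has a* finite integrality gap *if there is a $\rho<\infty$ with $\mathrm{OPT}(p)\le\rho\,\mathrm{LP}_Q(p)$ for all $p\ge0$.*

The number $\rho$ may depend on the knapsack set in any way, and $Q$ need not be efficiently computable.

**Definition 3** (Blind Formulation)**.** *A formulation $Q$ is* blind *if $\mathrm{OPT}(p)\ge1$ and $\mathrm{LP}_Q(p)\le0$ for some $p\in\{0,1\}^I$.*

A blind formulation has no finite gap. This remains true for strictly positive costs, as the vectors $tp+\mathbf 1$ with $t\to\infty$ show.

**Literature Overview** The MCMKP originates in the lazy bureaucrat problem [3]. Three lines of research are related to our question.

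- *Algorithms.* Ciccarelli, Furini, Pferschy and Rener [12] showed that the MCMKP has no polynomial-time approximation within any factor unless P = NP. Under the Strong Exponential Time Hypothesis, Subset Sum cannot be solved in time $\mathrm{poly}(n)\,C^{1-\varepsilon}$ [1]. These results are conditional, and they do not bound the size of the formulations of Definition 2.

- *Extended formulations.* Exact formulations of knapsack polytopes can require superpolynomial size [4, 26], and even size $2^{\Omega(n)}$ [29]. A constant gap is much cheaper, both for the KP [7] and for its covering version [5]. Lower bounds for approximate formulations of other problems appear in [9, 11, 22]. Arguments of this kind have error terms that grow with $\rho$, so they do not reach an arbitrary finite gap.

- *Monotone linear programs.* Removing the dependence on $\rho$ is a known difficulty. It amounts to proving lower bounds for the weak monotone LP gates of Oliveira and Pudlák [24], or for the monotone separation complexity of Hrubeš [19]. This model simulates both monotone circuits and real monotone span programs. Superpolynomial lower bounds for explicit functions were left open in these works, and we are not aware of a later solution.

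**Our Contribution** Our first result shows that, for polynomially bounded capacities, the exponent of $C$ in the DP formulation cannot be lowered, whatever finite gap one accepts. All logarithms are binary.

**Theorem 1.** *For every integer $j\ge1$ there is a constant $c_j$ with the following property. For all sufficiently large $C$ and all $n$ with $C\le n^j$, there is a knapsack set with at most $n$ items and capacity at most $C$ for which every formulation of size less than $C\cdot2^{-c_j\sqrt{\log C}}$ is blind.*

Since $j$ is arbitrary, no $\varepsilon>0$ allows finite-gap formulations of size $\mathrm{poly}(n)\,C^{1-\varepsilon}$ for all knapsack sets. In particular, the models of [14] cannot be given a finite gap by adding that many cost-independent variables and inequalities. Our second result covers much larger capacities, with a smaller exponent.

**Theorem 2.** *There is a $\delta>0$ with the following property. For all sufficiently large $C$ and all $n$ with $C\le2^{n^\delta}$, there is a knapsack set with at most $n$ items and capacity at most $C$ for which every formulation of size less than $C^\delta$ is blind. In particular, a finite gap can require size $2^{n^{\Omega(1)}}$.*

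Both results follow from a lower bound on nonnegative rank that does not depend on $\rho$ (Theorem 3). That bound also applies to monotone linear programs (Theorem 4).

Section 2 reduces our question to nonnegative rank, and Section 3 proves the general lower bound. Section 4 constructs the two constraint systems to which it is applied. Section 5 derives the main results, and Section 6 concludes.

## 2. Properties of Formulations for the MCMKP

We begin with the upper bound. It is the standard translation of a DP into a flow model (see [20]), applied to the recursion of [14].

**Proposition 1.** *Every knapsack set has a formulation $Q$ of size at most $3n(C+1)$ with $\mathrm{LP}_Q=\mathrm{OPT}$.*

*Proof.* If all items fit, a single point suffices. Otherwise let $w_1\le\dots\le w_n$ and $W_i=\sum_{j<i}w_j$. A node $(i,c)$, $0\le c\le C$, records that the items taken from $\{i+1,\dots,n\}$ weigh $c$. For $i\ge2$ it has an arc to $(i-1,c)$ and, if $c+w_i\le C$, an arc to $(i-1,c+w_i)$. If $C-w_i<c+W_i\le C$, it also has an arc to a sink, which omits $i$ and takes $1,\dots,i-1$.

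The paths from $(n,0)$ to the sink correspond to the maximal packings. The unit flow polytope is integral, has one inequality per arc, and determines $x$ linearly. □

The hard knapsack sets are built from constraint systems. We write $[k]=\{1,\dots,k\}$.

**Definition 4** (Constraint System)**.** *A* constraint system *has variables $z_1,\dots,z_k$ over an alphabet $\Sigma=\mathbb F_2^b$ of size $q\ge2$, and a family $\mathcal S$ of subsets of $[k]$, called* scopes*, which cover $[k]$. Each scope carries one constraint on its variables. We require that every $z\in\Sigma^k$ violates some constraint.*

Fix an integer $m\ge2$. We use the following notation throughout.

- The elements of $[k]\times[m]$ are *cells*. A *pattern* $\sigma$ is a set of cells with at most one cell in each row $t\in[k]$. Its set of rows is $J(\sigma)$.
- $U$ is the set of the $m^k$ patterns with $k$ cells, and $U_\sigma=\{u\in U:\sigma\subseteq u\}$.
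- A *table* $a$ assigns a symbol of $\Sigma$ to every cell. Reading it at $\sigma$ gives an assignment $a(\sigma)\in\Sigma^{J(\sigma)}$.
- $I_0$ is the set of patterns $\tau$ with $J(\tau)\in\mathcal S$, and $n_0=|I_0|$.
- For $u\in U$, the vector $x^u$ is the incidence vector of $\{\tau\in I_0:\tau\subseteq u\}$.
- For $\tau\in I_0$, let $p^a_\tau=1$ if $a(\tau)$ violates the constraint of $J(\tau)$, and $p^a_\tau=0$ otherwise.

The *violation matrix* is

$$M(a,u)=\sum_{\tau\in I_0}p^a_\tau x^u_\tau .$$

It counts the constraints violated by $a(u)$, so $1\le M(a,u)\le|\mathcal S|$.

The next encoding uses Behrend's convexity argument [6], in the spirit of [1].

**Proposition 2.** *Let $E=|\mathcal S|$ and $m=H^\ell$ for positive integers $H,\ell$. There are positive integer weights on $I_0$ and a capacity*

$$C_0\le(2E)^E\left[(2E^2)^{\ell+1}\,\ell\,H^{\ell+2}\right]^k\tag{1}$$

*such that the subsets of weight exactly $C_0$ are those with incidence vectors $x^u$, $u\in U$.*

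*Proof.* Identify $[m]$ with $\{0,\dots,H-1\}^\ell$, and let $\omega(i)=(i,\|i\|_2^2)\in\mathbb Z^{\ell+1}$. For every row $t$ fix a scope $S_t\ni t$. For a set of items and a scope $S\ni t$, let $\omega_{t,S}$ be the sum of $\omega(i)$ over the chosen items of scope $S$, where $(t,i)$ is the item's cell in row $t$. Consider these homogeneous linear equations in $x$:

1. $E-1$ equations stating that equally many items are chosen from each scope;
2. the equations $\sum_{S\ni t}(\omega_{t,S}-\omega_{t,S_t})=0$ for each $t$.

Every $x^u$ satisfies them. Conversely, a solution with exactly $E$ items has one item per scope. Let $(t,i_S)$ be the cell in row $t$ of the item of scope $S$. The second group of equations gives $\sum_{S\ni t}\|i_S-i_{S_t}\|_2^2=0$. Hence the solution is some $x^u$.

Write the equations as $A_jx=0$. The absolute values of the coefficients of $A_j$ are at most $b_j$, where $b_j=1$ for $E-1$ equations, $b_j=EH$ for $k\ell$ equations, and $b_j=E\ell H^2$ for $k$ equations. Put $D_j=Eb_j+1$, $\Delta=\prod_jD_j$, and

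$$w_\tau=2\Delta+\sum_jA_{j\tau}\prod_{j'<j}D_{j'},\qquad C_0=2E\Delta .$$

Bound (1) follows from $D_j\le2Eb_j$. By telescoping, $|w_\tau-2\Delta|<\Delta/E$, so a set of weight $C_0$ has exactly $E$ items. For any set of $E$ items we have $|A_jx|<D_j$. Reducing successively modulo $D_1,D_2,\dots$ shows that its weight is $C_0$ if and only if all $A_jx$ vanish. □

We add one item of weight one, as in [12], and call the result the *associated knapsack set*.

The nonnegative rank $\operatorname{rk}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. We write $\rho M-1$ for the matrix with entries $\rho M(a,u)-1$. The following is the factorization argument of Yannakakis [28]; see also [9].

**Proposition 3.** *If the associated knapsack set has a formulation of size $R$ that is not blind, then $\operatorname{rk}_+(\rho M-1)\le R+1$ for some $\rho\ge1$.*

*Proof.* Extend each $p^a$ by giving cost one to the unit item. A maximal packing either contains that item or has weight exactly $C_0$, in which case it is some $x^u$. Hence $\mathrm{OPT}(p^a)\ge1$. Also, every $x^u$ is a maximal packing, so it lifts to a point $(x^u,y^u)\in Q$.

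Since $Q$ is not blind and there are finitely many tables, some $\rho\ge1$ makes all the inequalities $\rho\,(p^a)^Tx-1\ge0$ valid for $Q$. By LP duality, each left-hand side equals on $Q$ a nonnegative combination of the $R$ slacks and the constant one. Evaluating at $(x^u,y^u)$ gives the factorization. □

## 3. A Lower Bound That Does Not Depend on the Gap

A *cube* is a product $B=\prod_{t=1}^k\{s_t^0,s_t^1\}\subseteq\Sigma^k$ of ordered pairs of distinct symbols. There are at most $q^{2k}$ cubes. The *parity* $\psi_B$ equals $(-1)^{\beta_1+\dots+\beta_k}$ at the point $(s_t^{\beta_t})_t$ and is zero outside $B$.

Fourier coefficients refer to the $\pm1$-valued characters $\chi_\xi$ of powers of $\Sigma=\mathbb F_2^b$. They are normalized so that the coefficient of the trivial character is the mean.

**Definition 5** (Test Function)**.** *Let $d\le k$, and suppose that all scopes have fewer than $d$ elements. A* test function of degree $d$ and complexity $K\ge\max\{k,q\}$ *is a function*

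$$\nu=\sum_B\psi_B\varphi_B\quad\text{on }\Sigma^k,\qquad \sum_B\|\varphi_B\|_\infty\le K^k,$$

*together with a classification of the assignments to fewer than $d$ variables as* live *or* dead*, such that:*

- **(T1)** *The empty assignment is live. An assignment to a scope that violates its constraint is dead.*
- **(T2)** *If $z_J$ is dead, then for every cube $B$ the restriction of $\varphi_B$ to the points of $B$ extending $z_J$ is a sum of functions of at most $k-d$ variables each.*
- **(T3)** *If $z_J$ is live, then the function obtained from $\nu$ by fixing $z_J$ has mean $\mu\ge1$, and its Fourier coefficients are at most $K\mu$ in absolute value.*

**Property 1.** *Every set $J$ with $|J|<d$ has a live assignment.*

Indeed, if $z_J$ is dead, each summand in (T2) ignores one of the $k-|J|>k-d$ free variables. Hence $\nu$ sums to zero over the extensions of $z_J$. This cannot happen for all $z_J$, because $\nu$ has positive mean.

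In this section we prove the following result.

**Theorem 3.** *There is an absolute constant $c$ with the following property. If a constraint system has a test function of degree $d$ and complexity $K$, then for all $m\ge2$ and all $\rho\ge1$,*

$$\operatorname{rk}_+(\rho M-1)+n_0+1\ \ge\ \frac{m^d}{(K\log m)^{ck}} .$$

The proof has three ingredients. We split each term of a factorization, without error, into a few well-spread pieces. We rescale the columns so that, once the pieces with a dead assignment are deleted, the remaining mass is evenly distributed. Finally, we perturb the test function so that it annihilates the deleted pieces exactly. Their magnitude, which may grow with $\rho$, then plays no role.

For $g:U\to\mathbb R$ and $Y\subseteq U$, write $g(Y)=\sum_{u\in Y}g(u)$. The inner product $\langle\cdot,\cdot\rangle$ is the standard one on $\mathbb R^U$. Put $\nu_a(u)=\nu(a(u))$. A pattern $\sigma$ is *dead for $a$* if $|\sigma|<d$ and $a(\sigma)$ is dead. Probabilities over $a$ refer to a uniformly random table.

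We use one standard estimate. If $P$ is a multilinear polynomial of degree at most $j$ in independent uniform signs, then $\|P\|_T\le(T-1)^{j/2}\|P\|_2$ for $T\ge2$ [23, Theorem 9.21]. By Markov's inequality,

$$\Pr\big[\,|P|>T^j\|P\|_2\,\big]\le2^{-T}\qquad(j\ge1,\ T\ge4).\tag{2}$$

From now on let

$$T=\lceil6k\log(Km)\rceil,\qquad\kappa=9K^7T^2,\qquad A=(KT)^k .$$

### 3.1 An Exact Decomposition into Few Spread Pieces

Let $\theta_j=(k-j)/\kappa$. A function $g:U\to\mathbb R_{\ge0}$ is *spread with core $\sigma$* if it vanishes outside $U_\sigma$ and

$$g(U_\tau)\le\theta_{|\sigma|}^{|\tau|}\,g(U)\quad\text{for every nonempty pattern }\tau\text{ disjoint from }\sigma .$$

For fixed $\sigma$ these functions form a polyhedral cone.

A *decomposition* of $h\ge0$ is a representation $h=\sum_\sigma g_\sigma$ in which the *piece* $g_\sigma$ is spread with core $\sigma$. One always exists, since a point mass at $u$ is spread with core $u$. A decomposition is *optimal* if it minimizes $\sum_\sigma|\sigma|\,g_\sigma(U)$.

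Spread distributions, and the choice of a maximizing core below, are familiar from [2, 16, 22]. Here we need a decomposition that has few pieces and leaves no remainder.

**Lemma 1.** *An optimal decomposition has at most $2\kappa^k$ nonzero pieces.*

*Proof.* It suffices to show that the family $\mathcal F$ of cores of size $j$ with nonzero pieces has at most $\kappa^j$ members. Suppose that it has more. Let $\mathcal F_\pi=\{\sigma\in\mathcal F:\pi\subseteq\sigma\}$, and choose a pattern $\pi$ maximizing $|\mathcal F_\pi|\kappa^{|\pi|}$. The empty pattern gives a value above $\kappa^j$, so $|\pi|<j$. By maximality, a uniform $\sigma\in\mathcal F_\pi$ satisfies $\Pr[\tau'\subseteq\sigma]\le\kappa^{-|\tau'|}$ for all $\tau'$ disjoint from $\pi$.

Let $g$ be the average of $g_\sigma/g_\sigma(U)$ over $\sigma\in\mathcal F_\pi$. For $\tau$ disjoint from $\pi$, with the convention $0^0=1$,

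$$g(U_\tau)\le\mathbb E_\sigma\,\theta_j^{|\tau\setminus\sigma|}\le\sum_{\tau'\subseteq\tau}\kappa^{-|\tau'|}\theta_j^{|\tau\setminus\tau'|}=\theta_{j-1}^{|\tau|}\le\theta_{|\pi|}^{|\tau|}.$$

Thus $g$ is spread with core $\pi$. For small $\varepsilon>0$, add $\varepsilon g$ to $g_\pi$ and scale down the pieces $g_\sigma$, $\sigma\in\mathcal F_\pi$, accordingly. This is again a decomposition, and its objective is smaller by $\varepsilon(j-|\pi|)$, a contradiction. □

**Lemma 2.** *Let $g$ be spread with core $\sigma$, where $|\sigma|<d$. With probability at least $1-K^k2^{-T}$, either $\sigma$ is dead for $a$ or $\langle\nu_a,g\rangle\ge g(U)/2$.*

*Proof.* Assume $g(U)=1$. Let $\chi_\xi$ be a character of the variables outside $J(\sigma)$ that involves exactly $j\ge1$ of them. Then

$$P_\xi(a):=\sum_ug(u)\chi_\xi(a(u))=\sum_\tau g(U_\tau)\prod_{(t,i)\in\tau}\chi_{\xi_t}(a_{t,i}),$$

where $\tau$ runs over the patterns on these $j$ rows. This is a polynomial of degree $j$ in independent uniform signs. Its second moment is $\sum_\tau g(U_\tau)^2\le(k/\kappa)^j$.

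By (2), with the stated probability $|P_\xi|\le(T\sqrt{k/\kappa})^j$ for all nontrivial $\xi$ simultaneously. At most $(kq)^j$ characters involve $j$ variables, so

$$\sum_{\xi\ne0}|P_\xi|\le\sum_{j\ge1}(3K)^{-j}\le\frac1{2K}.$$

If $a(\sigma)$ is live, (T3) now gives $\langle\nu_a,g\rangle\ge\mu-K\mu/(2K)\ge1/2$. □

### 3.2 Balancing the Remaining Pieces

Suppose that we are given a factorization

$$\rho M(a,u)=1+\sum_{e=1}^Rf_e(a)h_e(u),\qquad f_e,h_e\ge0.\tag{3}$$

Let $\lambda:U\to\mathbb R_{>0}$ satisfy $\lambda(U)=1$, and let $\lambda h_e=\sum_\sigma g_{e,\sigma}$ be decompositions. Define

$$N_a=\lambda+\sum_{e=1}^Rf_e(a)\sum_{\sigma\text{ not dead for }a}g_{e,\sigma}.$$

Rescaling plays a role here similar to the one it has in Forster's sign-rank bound [13]. However, the decompositions depend on the scaling, so we have to choose both at once.

**Lemma 3.** *One can choose $\lambda$ and optimal decompositions of $\lambda h_1,\dots,\lambda h_R$ such that*

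$$\mathbb E_a\,\frac{N_a(u)}{N_a(U)}=\frac1{|U|}\qquad\text{for all }u\in U.\tag{4}$$

*Proof.* Let $\Gamma=\rho|\mathcal S|$. By (3), $\lambda\le N_a\le\Gamma\lambda$ for every choice of decompositions.

Let $\mathcal P$ be the set of pairs $(\lambda,g)$ such that $\lambda(U)=1$, $\lambda\ge1/(\Gamma^2|U|)$ pointwise, and $g$ is a list of decompositions of the functions $\lambda h_e$, not necessarily optimal. This is a nonempty polytope. On it define the continuous functions

$$\gamma(u)=\frac1{\lambda(u)}\,\mathbb E_a\frac{N_a(u)}{N_a(U)}\in[1/\Gamma,\Gamma],\qquad\lambda'(u)=\frac{1/\gamma(u)}{\sum_{u'}1/\gamma(u')}\ge\frac1{\Gamma^2|U|}.$$

Map $(\lambda,g)$ to the set of all $(\lambda',g')\in\mathcal P$ in which $g'$ consists of optimal decompositions of the functions $\lambda'h_e$.

The optimal decompositions of a function $h\ge0$ are the optimal solutions of an LP with right-hand side $h$, so they form a nonempty convex set. By duality, the optimal value is a maximum of finitely many linear functions of $h$, and hence is continuous. Our map therefore has nonempty convex values and a closed graph.

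By Kakutani's theorem [21], such a map of a compact convex set has a fixed point. At a fixed point the decompositions are optimal and $\lambda\gamma$ is constant. Since $\sum_u\lambda(u)\gamma(u)=1$, equation (4) follows. □

### 3.3 Annihilating the Dead Pieces Exactly

Multiplication by the parity is used in the rank method of Pitassi and Robere [25], which builds on Razborov [27]. The next lemma turns this device into a pointwise estimate. It is essential that the exceptional set does not depend on the table.

**Lemma 4.** *Let $\mathcal G$ be a list of $r$ pairs $(g,\sigma)$, where $g:U\to\mathbb R$ vanishes outside $U_\sigma$. There is a set $Z_0\subseteq U$ with*

$$|Z_0|/|U|\le32\cdot2^kA^3\,r\,m^{-d}$$

*such that, with probability at least $1-2K^{2k}m^k2^{-T}$, some $\tilde\nu_a\in\mathbb R^U$ satisfies:*

1. *$\langle\tilde\nu_a,g\rangle=0$ for every $(g,\sigma)\in\mathcal G$ with $\sigma$ dead for $a$;*
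2. *$|\tilde\nu_a-\nu_a|\le A$ on $U$, and $|\tilde\nu_a-\nu_a|\le1/4$ outside $Z_0$.*

*Proof.* Let $L$ be the span of the functions $g\,\mathbf 1_{U_\pi}$, where $g$ occurs in $\mathcal G$ and $\pi$ is a pattern with $k-d$ cells. Then $\dim L\le2^kr\,m^{-d}|U|$.

For a set $V$ of cells, let $Y_V=\{u\in U:u\subseteq V\}$. Let $\Pi_V$ be the orthogonal projection of $\mathbb R^{Y_V}$ onto the restriction of $L$ to $Y_V$. Its diagonal entries, the *leverages*, are

$$\operatorname{lev}_V(u)=\max\Big\{v(u)^2:\ v\in L,\ \sum_{u'\in Y_V}v(u')^2\le1\Big\}\qquad(u\in Y_V).$$

They lie in $[0,1]$, sum to at most $\dim L$, and do not increase when $V$ grows.

*The correction.* For a cube $B$, let $V_B$ be the set of cells $(t,i)$ for which $a_{t,i}$ belongs to the $t$-th pair of $B$. The vector $\psi_{B,a}(u)=\psi_B(a(u))$ is supported on $Y_{V_B}$. Extending vectors by zero outside this set, define

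$$\tilde\nu_a(u)=\sum_B\varphi_B(a(u))\,\big(\psi_{B,a}-\Pi_{V_B}\psi_{B,a}\big)(u).$$

Let $(g,\sigma)\in\mathcal G$ with $\sigma$ dead for $a$. By (T2), on $Y_{V_B}\cap U_\sigma$ the function $\varphi_B(a(u))$ is a linear combination of the indicators $\mathbf 1_{U_\pi}$ with $|\pi|=k-d$. Hence $\varphi_B(a(u))g(u)$ agrees on $Y_{V_B}$ with a member of $L$. It is therefore orthogonal to $\psi_{B,a}-\Pi_{V_B}\psi_{B,a}$, which proves the first assertion.

*The exceptional set.* Put $\eta=1/(16A^2)$. Let $V$ contain each cell independently with probability $1/(qT)$, and let

$$Z_0=\big\{u:\ \Pr_V[\operatorname{lev}_{V\cup u}(u)>\eta]>1/2\big\}.$$

Conditioned on $u\subseteq V$, the set $V$ has the distribution of the unconditioned $V\cup u$. Therefore

$$\dim L\ \ge\ \mathbb E_V\sum_{u\in Y_V}\operatorname{lev}_V(u)\ \ge\ |Z_0|\,(qT)^{-k}\,\eta/2 .$$

Since $(qT)^k\le A$, this gives the stated bound on $|Z_0|$.

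*The size of the correction.* The set $V_B$ contains each cell independently with probability $2/q$. Conditioned on $u\subseteq V_B$, it can thus be coupled so as to contain $u$ and $T$ independent copies of $V$. By monotonicity of the leverage,

$$\Pr\big[u\subseteq V_B\text{ and }\operatorname{lev}_{V_B}(u)>\eta\big]\le2^{-T}\qquad(u\notin Z_0).$$

Next condition on $V_B$. The entries of $\psi_{B,a}$ on $Y_{V_B}$ are then distinct monomials of degree $k$ in independent uniform signs. So $(\Pi_{V_B}\psi_{B,a})(u)$ has second moment $\operatorname{lev}_{V_B}(u)$. By (2), its absolute value exceeds $T^k\sqrt{\operatorname{lev}_{V_B}(u)}$ with probability at most $2^{-T}$.

Take a union bound over both kinds of events, all cubes and all $u$. The second assertion then follows from $\sum_B\|\varphi_B\|_\infty\le K^k$ and $A\sqrt\eta=1/4$. □

### 3.4 Proof of Theorem 3

Take a factorization (3) with $R=\operatorname{rk}_+(\rho M-1)$, and apply Lemma 3. Also fix an optimal decomposition $\lambda=\sum_\sigma g_{0,\sigma}$, and put $f_0=1$.

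Let $\mathcal G$ consist of the pairs $(g_{e,\sigma},\sigma)$ with $0\le e\le R$ and $g_{e,\sigma}\ne0$, together with the pairs $(\lambda\mathbf 1_{U_\tau},\tau)$ for $\tau\in I_0$. By Lemma 1, their number satisfies

$$r\le2\kappa^k(R+n_0+1).$$

Since $T$ and $\kappa$ are at most $(K\log m)^{O(1)}$, it suffices to prove $r\ge m^d/(KT)^{O(k)}$. We may thus assume $r\le m^k$.

Apply Lemma 4 to $\mathcal G$. Let $Z$ be the union of $Z_0$ and the sets $U_\sigma$ of all nonzero pieces with $|\sigma|\ge d$. Then

$$|Z|/|U|\le33\cdot2^kA^3\,r\,m^{-d}.\tag{5}$$

Call a table *good* if the conclusion of Lemma 4 holds, and the conclusion of Lemma 2 holds for all pieces with $|\sigma|<d$. A table fails to be good with probability at most $3K^{2k}m^k2^{-T}\le K^{-k}/2$.

Delete the dead pieces of $\lambda$ from $N_a$ as well, obtaining

$$N'_a=\sum_{e=0}^Rf_e(a)\sum_{\sigma\text{ not dead for }a}g_{e,\sigma}\ \le\ N_a.$$

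Let $D_a=N_a(U)-N'_a(U)$ be the deleted mass. By Property 1, each pattern is not dead with probability at least $q^{-k}$. As $\lambda(U)=1$, this gives $\mathbb E_aD_a\le1-K^{-k}$. Since $N_a(U)\ge1$,

$$\mathbb E_a\frac{N'_a(U)}{N_a(U)}\ge\mathbb E_a(1-D_a)\ge K^{-k}.\tag{6}$$

Now let $a$ be good. Multiplying (3) by $\lambda$ gives

$$\rho\sum_{\tau\in I_0}p^a_\tau\,\lambda\mathbf 1_{U_\tau}=\sum_{e=0}^Rf_e(a)\sum_\sigma g_{e,\sigma}.$$

By (T1), every $\tau$ with $p^a_\tau=1$ is dead for $a$. So $\tilde\nu_a$ annihilates the left-hand side and all dead pieces on the right, and $\langle\tilde\nu_a,N'_a\rangle=0$.

The pieces of $N'_a$ with $|\sigma|<d$ obey the inequality of Lemma 2. The others are supported in $Z$, and $|\nu_a|\le K^k$. Using $K^k+\frac12\le A$, we obtain

$$\langle\nu_a,N'_a\rangle\ge\tfrac12N'_a(U)-A\,N_a(Z).$$

Lemma 4 gives

$$\langle\tilde\nu_a-\nu_a,N'_a\rangle\ge-\tfrac14N'_a(U)-A\,N_a(Z).$$

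Adding the two inequalities shows that $N'_a(U)\le8A\,N_a(Z)$ for good $a$. For the other tables we use $N'_a(U)\le N_a(U)$. By (6) and (4),

$$K^{-k}\le\tfrac12K^{-k}+8A\,\mathbb E_a\frac{N_a(Z)}{N_a(U)}=\tfrac12K^{-k}+8A\,\frac{|Z|}{|U|}.$$

Together with (5), this yields $r\ge m^d/\big(528\,(2K)^kA^4\big)$, as required. □

## 4. Two Constraint Systems

### 4.1 A System of Full Degree

The capacity in Proposition 2 is about $m^k$, so Theorem 1 needs a test function of degree $d=k$. Condition (T2) then requires each $\varphi_B$ to be constant on the extensions of a dead assignment.

We start from a Boolean function with full degree and small certificates, which provides (T2). We then symmetrize it over a larger alphabet to obtain (T3). The symmetrization is inspired by the valuation construction of Hodkinson and Otto [18] and the parity gadgets of [10].

**Proposition 4.** *For every $s\ge2$ there is a constraint system with $k=s^2$ variables, whose scopes are all $s$-subsets of $[k]$, that has a test function of degree $k$. Its alphabet and complexity depend only on $s$.*

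*Proof.* *The Boolean function.* Arrange the $k$ bits of $\beta$ in $s$ groups of $s$ bits. Let $F(\beta)=1$ if every group contains a one, and $F(\beta)=0$ otherwise. For each $\beta$ fix a *certificate* $S(\beta)$, that is, an $s$-set such that $F$ is constant on the vectors agreeing with $\beta$ there. An all-zero group, or a one from each group, will do.

The real polynomial $F=\prod_i\big(1-\prod_j(1-\beta_{ij})\big)$ has degree $k$. Hence $c_0=\sum_\beta(-1)^{|\beta|}F(\beta)\ne0$. Put

$$F^*(\beta)=(-1)^{|\beta|}F(\beta)/c_0,\qquad\text{so that}\quad\sum_\beta F^*(\beta)=1 .$$

*A parity gadget.* A *label* of $t\in[k]$ is a vector $\alpha_t=(\alpha_{t,S})_{S\ni t}$ over $\mathbb F_2$, indexed by scopes, whose entries sum to $1$ if $t=1$ and to $0$ otherwise. Given labels of all $t\in S$, the *defect* of $S$ is $\sum_{t\in S}\alpha_{t,S}$. In a labeling of all of $[k]$ the defects sum to one.

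For a scope $S_0$, let $\mathcal L(S_0)$ be the set of labelings of $[k]$ in which only $S_0$ has defect one. For $J\subsetneq[k]$, let $\mathcal L_J$ be the set of labelings of $J$ in which all scopes inside $J$ have defect zero.

We claim that *if $S_0\not\subseteq J$, then a uniform element of $\mathcal L(S_0)$ restricts to a uniform element of $\mathcal L_J$.* Restriction is an affine map into $\mathcal L_J$, so it suffices to prove that it is onto.

Fix an element of $\mathcal L_J$. The unknown entries are the edges of the incidence graph between the variables outside $J$ and the scopes not inside $J$. This graph is connected, because any two variables share a scope. We must choose the entries so that their sum at each node has a prescribed parity. The prescribed parities add up to

$$\mathbf 1[1\notin J]+1+\mathbf 1[1\in J]=0\pmod 2,$$

where the three terms come from the variables outside $J$, from $S_0$, and from the given labels. A solution therefore exists on any spanning tree. This proves the claim. Taking $J=\emptyset$ also shows that $\mathcal L(S_0)\ne\emptyset$.

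*The system.* A symbol for variable $t$ consists of a bit $\beta_t$ and one label $\alpha_t^\zeta$ for each $\zeta\in\mathbb F_2^k$ with $\zeta_t=\beta_t$. The number of symbols is the same power of two for all $t$, so we may identify each symbol set with a common $\mathbb F_2^b$.

An assignment violates the constraint of $S$ if, for some $\zeta$ with $\zeta_S=\beta_S$, the labels $(\alpha_t^\zeta)_{t\in S}$ give $S$ defect one. Every full assignment violates some constraint, as the choice $\zeta=\beta$ shows. An assignment to $J\subsetneq[k]$ is declared dead if it violates the constraint of a scope inside $J$, and live otherwise. Then (T1) holds.

*The test function.* Choose $\gamma\in\mathbb F_2^k$ uniformly. Then, independently for each $\zeta$, choose $\alpha^\zeta\in\mathcal L(S(\zeta+\gamma))$ uniformly. These choices define a cube with points $z(\beta)$, $\beta\in\mathbb F_2^k$, where

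$$z_t(\beta)=\big(\beta_t,\ (\alpha^\zeta_t)_{\zeta:\,\zeta_t=\beta_t}\big).$$

Let

$$\nu(z)=\mathbb E_{\gamma,\alpha}\sum_\beta F^*(\beta+\gamma)\,\mathbf 1[z=z(\beta)].$$

Each outcome $(\gamma,\alpha)$ contributes the parity of its cube times a constant multiple of $F(\beta+\gamma)$. Collecting the outcomes with the same cube defines the functions $\varphi_B$.

*Condition (T2).* Suppose that $z(\beta)$ violates the constraint of $S$. Then $S=S(\zeta+\gamma)$ for some $\zeta$ with $\zeta_S=\beta_S$. So $\beta+\gamma$ agrees with $\zeta+\gamma$ on a certificate of the latter, and the bits $\beta_S$ determine $F(\beta+\gamma)$. Hence each $\varphi_B$ is constant on the points of $B$ that extend a dead assignment.

*Condition (T3).* Let $z_J$ be live, with bits $\bar\beta_J$. The sum of $\nu$ over its extensions is

$$\mathbb E_\gamma\Big[\Pr_\alpha\big[z_J(\bar\beta_J)=z_J\mid\gamma\big]\sum_{\beta:\ \beta_J=\bar\beta_J}F^*(\beta+\gamma)\Big].\tag{7}$$

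Put $J_\zeta=\{t\in J:\zeta_t=\bar\beta_t\}$. Since $z_J$ is live, its labels with index $\zeta$ form an element of $\mathcal L_{J_\zeta}$. There are two cases for $\gamma$.

- If $\bar\beta_J+\gamma_J$ determines $F$, the inner sum in (7) is zero, because $J\ne[k]$.
- Otherwise $S(\zeta+\gamma)\not\subseteq J_\zeta$ for all $\zeta$. By the claim, the probability in (7) equals $P_0=\prod_\zeta|\mathcal L_{J_\zeta}|^{-1}$, which does not depend on $\gamma$.

We may therefore replace the probability by $P_0$ for every $\gamma$. Expression (7) becomes $P_0\,2^{-|J|}\sum_\beta F^*(\beta)>0$.

Multiply $\nu$ by a constant so that all live means are at least one. All objects are finite and depend only on $s$, so a sufficiently large $K$ meets the remaining requirements. □

### 4.2 A System of Linear Degree and Small Complexity

For Theorem 2 we let $k$ grow, so we need control of $K$. We use Tseitin systems, as in [15], with the pseudo-expectation of Grigoriev [17].

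By [8], there is an $\varepsilon_0>0$ such that for every sufficiently large even $v$ some simple cubic graph on $v$ vertices satisfies $|\partial W|\ge\varepsilon_0|W|$ whenever $|W|\le v/2$. Here $\partial W$ is the set of edges leaving the vertex set $W$.

**Proposition 5.** *For every sufficiently large even $v$ there is a constraint system of $v$ linear equations over $\mathbb F_2$, each involving three of $k=3v/2$ variables, that has a test function of degree $d>\varepsilon_0v/4$ and complexity $k$.*

*Proof.* Take such a graph, with one variable for each edge. At vertex $i$ impose $\sum_{e\ni i}z_e=b_i$, where $\sum_ib_i=1$. Adding all equations shows that the system is unsatisfiable.

Put $d=\lfloor\varepsilon_0v/4\rfloor+1$, so that $4\le d\le k$ for large $v$. Define

$$\mathcal W=\{W:|W|\le v/2,\ |\partial W|<d\},\qquad\phi_W(z)=(-1)^{\sum_{e\in\partial W}z_e+\sum_{i\in W}b_i},\qquad\nu=\sum_{W\in\mathcal W}\phi_W.$$

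We have $\phi_W\phi_{W'}=\phi_{W\triangle W'}$. By expansion, the members of $\mathcal W$ have at most $v/4$ vertices. Thus the symmetric difference of two members is again a member whenever its boundary has fewer than $d$ edges.

For $|J|<d$, the family $\mathcal W_J=\{W\in\mathcal W:\partial W\subseteq J\}$ is therefore a group. Call $z_J$ live if $\phi_W(z_J)=1$ for all $W\in\mathcal W_J$, and dead otherwise. Then (T1) holds.

Fix $z_J$. The Fourier coefficient at a set $X$ of remaining edges is a sum of signs, one for each $W\in\mathcal W$ with $\partial W\setminus J=X$. These sets $W$ lie in one coset of $\mathcal W_J$, so the coefficient is at most $|\mathcal W_J|$ in absolute value. If $z_J$ is live, the mean is exactly $|\mathcal W_J|$. This proves (T3).

If $|X|+|J|<d$, these sets $W$ either do not exist or form a whole coset. For dead $z_J$ the coefficient is then zero, because a nontrivial character sums to zero over $\mathcal W_J$.

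Use the single cube $B=\mathbb F_2^k$ with $\varphi_B=\psi_B\nu$. Multiplication by $\psi_B$ replaces $X$ by its complement among the $k-|J|$ remaining edges. So $\varphi_B$ has degree at most $k-d$ once a dead assignment is fixed, which is (T2). Finally, $\|\varphi_B\|_\infty\le2^v\le k^k$. □

## 5. Lower Bounds for the MCMKP and for Monotone Linear Programs

By Proposition 3 and Theorem 3, a formulation of the associated knapsack set that is not blind has size

$$R\ \ge\ \frac{m^d}{(K\log m)^{ck}}-n_0-2.\tag{8}$$

*Proof of Theorem 1.* Use Proposition 4 with $s=j+1$. All implicit constants below depend only on $j$. Let $\ell=\lceil\sqrt{\log C}\,\rceil$, and let $H$ be the largest integer for which the right-hand side of (1) is at most $C$. For large $C$ we have $H\ge2$. Put $m=H^\ell$.

Since $m^k\le C$, the number of items is

$$\binom ks m^s+1=O(C^{1/s})\le C^{1/j}\le n .$$

The value $H+1\le2H$ is too large, so $C\le2^{O(\ell)}H^{2k}m^k$. Moreover, $H^{2k}\le C^{2/\ell}\le2^{2\ell}$. Hence $m^k\ge C\,2^{-O(\ell)}$. With $d=k$ and $n_0=O(\sqrt C)$, inequality (8) gives $R\ge C\,2^{-O(\ell)}$. □

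*Proof of Theorem 2.* Fix a large constant $j_0$. If $C\le n^{j_0}$, Theorem 1 applies. Otherwise let $m=\lfloor n^{1/4}\rfloor$, and let $v$ be the largest even integer with $m^{6v}\le C$. Then

$$2j_0/3-2\le v\le n^\delta\qquad\text{and}\qquad C<m^{12v}.$$

Use Proposition 5, and Proposition 2 with $\ell=1$. For small $\delta$ and large $n$ we have $8v^5\le m$ and $(k\log m)^{ck}\le m^{\varepsilon_0v/8}$. There are $vm^3+1\le n$ items, and by (1) the capacity is at most $(8v^5m^3)^k\le m^{6v}\le C$. If $j_0$ is large enough, (8) gives

$$R\ge m^{\varepsilon_0v/8}-m^4\ge m^{\varepsilon_0v/12}\ge C^{\varepsilon_0/144}.$$

It remains to require $\delta\le\varepsilon_0/144$. □

A *monotone linear program* for a Boolean function $f$ is a real system $Gy\le b+G'x$, with $G'\ge0$ entrywise, that has a solution $y$ for a Boolean input $x$ exactly when $f(x)=1$. Its size is the number of inequalities. This is the feasibility form of the model of [24].

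**Theorem 4.**

*(a) Fix $s\ge2$ and let $k=s^2$. Consider deciding whether a $k$-partite $s$-uniform hypergraph with $m$ vertices per part has a clique meeting every part. The minimum size of a monotone linear program for this function lies between $\Omega(m^k/\log^{ck}m)$ and $O(m^k)$.*

*(b) Consider deciding whether a set of three-variable linear equations over $\mathbb F_2$ in $N$ unknowns, given by its incidence vector, is inconsistent. This function is in P, and every monotone linear program for it has size $2^{N^{\Omega(1)}}$.*

*Proof.* In (a), use Proposition 4. The cells are the vertices, and $I_0$ is the set of possible hyperedges.

In (b), use Proposition 5 with $m=\lfloor\sqrt N\rfloor$ and an even $v=\Theta(N^{\delta'})$ for a small constant $\delta'>0$. The cells are unknowns. Each $\tau\in I_0$ stands for the equation of its scope, written on the cells of $\tau$. All other input bits are set to zero.

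In both cases $f(x^u)=1$ for every $u$, and $f(\mathbf 1-p^a)=0$ for every $a$. Given a monotone linear program of size $R$, let

$$Q=\{(x,y):Gy\le b+G'x,\ 0\le x\le\mathbf 1\}.$$

Every $x^u$ lifts to $Q$. A point of $Q$ with $(p^a)^Tx=0$ would satisfy $x\le\mathbf 1-p^a$. Since $G'\ge0$, the program would then accept $\mathbf 1-p^a$. So the minimum of $(p^a)^Tx$ over $Q$ is positive for every $a$.

As in Proposition 3, it follows that $\operatorname{rk}_+(\rho M-1)\le R+2n_0+1$ for some $\rho\ge1$. Theorem 3 now gives the lower bound in (a), and it gives $R\ge m^{\Omega(v)}$ in (b).

For the upper bound in (a), use variables $y_u\ge0$ with $\sum_uy_u\ge1$ and $\sum_{u\supseteq\tau}y_u\le x_\tau$ for all $\tau$. The function in (b) is computed by Gaussian elimination. □

## 6. Conclusions and Future Work

For the KP, accepting a constant gap makes linear formulations small. We have shown that for the MCMKP no finite gap has this effect. For polynomially bounded capacities, the worst-case size of a cost-independent formulation with a finite gap lies between $C^{1-o(1)}$ and $O(nC)$, and the DP attains the upper bound with gap one.

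The results concern worst-case weights. They do not cover cuts or branching decisions chosen after the costs are known.

Three questions remain. The first is whether the factor $n$ in the DP formulation is also necessary when any finite gap is allowed. The second is whether the exponent $1-o(1)$ persists up to capacities $2^{n^\delta}$, where the alphabet of Proposition 4 is too large for our argument. The third is whether bounds independent of the gap hold for semidefinite formulations, for which a matrix version of Lemma 1 would be a natural first step.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

[2] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[3] E. M. Arkin, M. A. Bender, J. S. B. Mitchell, and S. S. Skiena. The lazy bureaucrat scheduling problem. *Information and Computation*, 184(1), 2003.

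[4] D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. arXiv:1302.2340, 2013.

[5] A. Bazzi, S. Fiorini, S. Huang, and O. Svensson. Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737, 2016.

[6] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 1946.

[7] D. Bienstock. Approximate formulations for 0-1 knapsack sets. *Operations Research Letters*, 36, 2008.

[8] B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9, 1988.

[9] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3), 2015.

[10] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

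[11] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[12] F. Ciccarelli, F. Furini, U. Pferschy, and E. Rener. Inclusion-wise extremal knapsack problems are (mostly) hard to approximate. arXiv:2610.18017, 2026.

[13] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

[14] F. Furini, I. Ljubić, and M. Sinnl. An effective dynamic programming algorithm for the minimum-cost maximal knapsack packing problem. *European Journal of Operational Research*, 262(2), 2017.

[15] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1), 2018.

[16] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5), 2016.

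[17] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

[18] I. Hodkinson and M. Otto. Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bulletin of Symbolic Logic*, 9(3), 2003.

[19] P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 29, 2020.

[20] V. Kaibel. Extended formulations in combinatorial optimization. arXiv:1104.1023, 2011.

[21] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8(3), 1941.

[22] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] M. de Oliveira Oliveira and P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Transactions on Computation Theory*, 11(4), 2019.

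[25] T. Pitassi and R. Robere. Lifting Nullstellensatz to monotone span programs over any field. In *Proceedings of STOC*, 2018.

[26] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41(4), 2013.

[27] A. A. Razborov. Applications of matrix methods to the theory of lower bounds in computational complexity. *Combinatorica*, 10(1), 1990.

[28] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

[29] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.
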